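\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

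\title{A Short Convergence Proof of the Dual Spectral Projected Gradient Method for Generalized Log-det Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual spectral projected gradient (DSPG) method solves log-det semidefinite programming (SDP) problems by a non-monotone line search with a safeguard for positive definiteness. In 2024, Namchaisiri and Yamashita extended it to problems with several $\ell_p$-norm terms, and their main theorem states that the dual objective values converge to the optimal value. We give a short, self-contained proof of this theorem under the same assumptions. After two elementary lemmas, the proof examines a single accumulation point of the iterates that immediately precede the asymptotically worst ones. It needs no duality theorem, no Lipschitz estimate, no global lower bound on the step length, and no induction over the memory of the line search.
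\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the generalized log-determinant semidefinite programming (SDP) problem
\begin{equation}\label{primal}
\begin{split}
\min_{\bX\in\Sym^n}\ \ & \bC\bullet\bX-\mu\log\det\bX+\sum_{h=1}^H\lambda_h\|\cQ_h(\bX)\|_{p_h}\\
\text{s.t.}\ \ & \cA(\bX)=\bm b,\quad \bX\succ\bO .
\end{split}
\tag{$\mathcal P$}
\end{equation}
Its data are $\bC\in\Sym^n$, $\bm b\in\Real^m$, linear maps $\cA:\Sym^n\to\Real^m$ and $\cQ_h:\Sym^n\to\Real^{n_h}$, exponents $p_h\in[1,\infty]$, and weights $\lambda_h\ge0$ and $\mu>0$.\footnote{In \cite{NY24}, $\mu$ is introduced as nonnegative, but the dual objective contains $\log\mu$ and the analysis divides by $\mu$. Positivity is also necessary for the theorem. In the notation of Section~\ref{sec:method}, take $\mu=\lambda_h=0$ (with $0\log0=0$), $\cA(\bX)=(X_{11},X_{22})^\top$, $\bm b=(1,1)^\top$, $\bC=\mathrm{diag}(1,2)$ and $\bU^0=\bm0$. All iterates then satisfy $y_1=y_2<1$, so their values stay below $2$, while the dual supremum is $3$.}
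Covariance selection \cite{Dem72} and its block-regularized variant \cite{DGK08} are special cases.

Nakagaki et al.~\cite{NFKY20} introduced the dual spectral projected gradient (DSPG) method for the $\ell_1$-regularized problem, starting from the spectral projected gradient (SPG) method of Birgin et al.~\cite{BMR00}. Namchaisiri et al.~\cite{NLY24} adapted it to models with hidden clustering structures, and Namchaisiri and Yamashita~\cite{NY24} extended it to \eqref{primal}. By the main result of the last paper \cite[Theorem~11]{NY24}, the method either stops at a dual optimal solution or generates objective values that converge to the dual optimal value.

The proof in \cite{NY24} follows the plan of \cite{NFKY20,NLY24}. It rests on nine auxiliary statements, several of which rely on those two papers. A Lipschitz estimate first bounds all step lengths from below, so that the projected gradient tends to zero along a subsequence. Estimates of the duality gap and of the distance to the primal solution then give convergence of the objective values along a subsequence. A further argument on the memory of the line search extends this to the whole sequence.

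There is also a general theory of the non-monotone line search of Grippo et al.~\cite{GLL86}. Its results for SPG and proximal gradient methods \cite{BMR00,BMR03,KM22} do not apply to DSPG as stated, because the dual objective is defined on only a part of the set onto which DSPG projects, and the step is shortened accordingly. The usual argument in that theory starts at the predecessor of the worst iterate in the memory window and proceeds backward through the window by induction. This induction is still used in recent work; see \cite[Proposition~4.1]{JW27} and \cite[Lemma~3.7]{LMS26}.

Our observation is that, for a concave objective, one step backward along one subsequence is enough. We take iterates whose values tend to the \emph{lower} limit of all the values, and an accumulation point of their predecessors. The search direction must vanish at this point, since otherwise the chosen values would exceed the lower limit by a fixed amount. The point is therefore optimal, and the chosen iterates converge to it as well. Hence the lower limit is the optimal value, which is the theorem.

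The tools are classical. Looking at the predecessor of a worst iterate is due to Grippo et al.~\cite{GLL86}, and it is used for SPG in \cite{BMR03}. The principle that one Armijo step size works throughout a neighborhood of a nonstationary point is familiar from Polak's treatment of monotone methods \cite{Pol71}. Our two lemmas reprove basic facts from \cite{NFKY20,NLY24}, and add the continuity of the safeguarded direction. The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~11]{NY24} in full (Theorem~\ref{thm:main}), using only the textbook facts listed in Section~\ref{sec:notation}.
\item We show that the step-length bound, the duality-gap estimates, and the passage from a subsequence to the whole sequence can all be omitted. In particular, the $\ell_p$-norm structure plays no role.
\end{itemize}

Section~\ref{sec:method} recalls the dual problem and the algorithm, Section~\ref{sec:conv} contains the proof, and Section~\ref{sec:concl} closes with remarks on its scope.

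\subsection{Notation and symbols}\label{sec:notation}

We write $\Sym^n$ for the space of real symmetric $n\times n$ matrices with the inner product $\bC\bullet\bX=\operatorname{tr}(\bC\bX)$. The relations $\succ$ and $\succeq$ refer to positive definiteness and positive semidefiniteness, and $\cA^\top$ is the adjoint of $\cA$. Elements of $\cU:=\Real^m\times(\Sym^n)^H$ are written $\bU=(\bm y,\bS_1,\dots,\bS_H)$. This space carries the product inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$.

We use three standard facts. First, $\log\det$ is concave and continuously differentiable on the positive definite matrices. Second, the Cholesky factor of a positive definite matrix and the smallest eigenvalue of a symmetric matrix depend continuously on the matrix. Third, the projection $P_{\cM}$ onto a nonempty closed convex set $\cM\subseteq\cU$ is continuous and satisfies
\begin{equation}\label{eq:proj}
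\langle \bW-P_{\cM}(\bW),\,\bV-P_{\cM}(\bW)\rangle\le0
\qquad(\bW\in\cU,\ \bV\in\cM).
\end{equation}

\section{The DSPG method}\label{sec:method}

The dual problem, the assumption and the algorithm in this section are those of \cite{NY24}. With $1/p_h+1/p_h^*=1$, define the compact convex sets
\[
\cS_h:=\{\cQ_h^\top(\bm z) : \|\bm z\|_{p_h^*}\le\lambda_h\}\qquad(h=1,\dots,H),
\]
and put
\begin{align*}
\cB(\bU)&:=-\cA^\top(\bm y)+\sum_{h=1}^H\bS_h, &
\bZ(\bU)&:=\bC+\cB(\bU),\\
\cM&:=\Real^m\times\cS_1\times\dots\times\cS_H, &
\cN&:=\{\bU\in\cU:\bZ(\bU)\succ\bO\}.
\end{align*}
The dual of \eqref{primal} is
\begin{equation}\label{dual}
\begin{split}
\max_{\bU\in\cU}\ \ & g(\bU):=\bm b^\top\bm y+\mu\log\det\bZ(\bU)+n\mu-n\mu\log\mu\\
\text{s.t.}\ \ & \bU\in\cF:=\cM\cap\cN ,
\end{split}
\tag{$\mathcal D$}
\end{equation}
and $g^*$ denotes its optimal value. The set $\cM$ is closed and convex, and $g$ is concave and continuously differentiable on the open convex set $\cN$.

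\begin{assumption}\label{assp}
{\rm(i)} The map $\cA$ is surjective. {\rm(ii)} Some $\widehat{\bX}\succ\bO$ satisfies $\cA(\widehat{\bX})=\bm b$. {\rm(iii)} The set $\cF$ is nonempty.
\end{assumption}

We regard the search direction as a function of $\bU\in\cF$ and $\alpha>0$. Let
\[
\bD(\bU,\alpha):=P_{\cM}(\bU+\alpha\nabla g(\bU))-\bU .
\]
Let $\bZ(\bU)=\bL\bL^\top$ be the Cholesky factorization, and let $\theta$ be the smallest eigenvalue of $\bL^{-1}\cB(\bD(\bU,\alpha))\bL^{-\top}$. The safeguarded direction is
\begin{equation}\label{eq:E}
\bE(\bU,\alpha):=\nu\,\bD(\bU,\alpha),\qquad
\nu:=\frac{\tau}{\max\{\tau,-\theta\}}\in(0,1],
\end{equation}
where $\tau\in(0,1)$ is a parameter. This $\nu$ equals $1$ if $\theta\ge0$ and $\min\{1,-\tau/\theta\}$ if $\theta<0$. Thus $\bE^k$ below is exactly the vector $\nu_k\bD^k$ of \cite{NY24}.

\begin{algorithm}[H]
\caption{The DSPG method of \cite{NY24}}\label{alg}
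\begin{description}
\item[Step 0.] Fix $\varepsilon\ge0$, $\tau,\gamma,\beta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}<\infty$ and an integer $M\ge1$. Start from $\bU^0\in\cF$, $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$ and $k=0$.
\item[Step 1.] Stop if $\|\bD(\bU^k,1)\|\le\varepsilon$.
\item[Step 2.] Put $\bE^k:=\bE(\bU^k,\alpha_k)$ and
\[
r_k:=\min\{g(\bU^l):\max\{0,k-M+1\}\le l\le k\}.
\]
Let $\sigma_k$ be the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{eq:ls}
g(\bU^k+\sigma\bE^k)\ge r_k+\gamma\sigma\langle\nabla g(\bU^k),\bE^k\rangle .
\end{equation}
\item[Step 3.] Put $\bU^{k+1}:=\bU^k+\sigma_k\bE^k$ and
\[
q_k:=\langle\bU^{k+1}-\bU^k,\nabla g(\bU^{k+1})-\nabla g(\bU^k)\rangle .
\]
If $q_k\ge0$, put $\alpha_{k+1}:=\alpha_{\max}$. Otherwise, let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $-\|\bU^{k+1}-\bU^k\|^2/q_k$. Increase $k$ by one and go to Step~1.
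\end{description}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

Assumption~\ref{assp} is in force throughout this section. Lemma~\ref{lem:compact} provides accumulation points, Lemma~\ref{lem:step} describes a single step, and Theorem~\ref{thm:main} combines the two.

We begin with the level set. The eigenvalue argument is that of \cite[Lemma~3.3]{NFKY20}.

\begin{lemma}\label{lem:compact}
The set $\cL:=\{\bU\in\cF:g(\bU)\ge g(\bU^0)\}$ is compact. In particular, $g^*$ is finite.
\end{lemma}

\begin{proof}
Let $a>0$ be the smallest eigenvalue of $\widehat{\bX}$. For $\bU\in\cF$, let $z_1,\dots,z_n>0$ be the eigenvalues of $\bZ(\bU)$. We have
\[
\bm b^\top\bm y=\widehat{\bX}\bullet\cA^\top(\bm y)
=\widehat{\bX}\bullet\Big(\bC+\sum_{h=1}^H\bS_h\Big)-\widehat{\bX}\bullet\bZ(\bU)
\]
and $\widehat{\bX}\bullet\bZ(\bU)\ge a\sum_i z_i$. Since the sets $\cS_h$ are bounded, there is a constant $c$, independent of $\bU$, such that
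\[
g(\bU)\le c+\sum_{i=1}^n(\mu\log z_i-az_i).
\]
The function $\mu\log z-az$ is bounded above, and it tends to $-\infty$ both as $z\downarrow0$ and as $z\to\infty$. Hence there are constants $0<z_-\le z_+$ with $z_-\bI\preceq\bZ(\bU)\preceq z_+\bI$ for all $\bU\in\cL$.

It follows that $\cA^\top(\bm y)=\bC+\sum_h\bS_h-\bZ(\bU)$ is bounded on $\cL$. As $\cA^\top$ is injective, $\cL$ is bounded. It is also closed, being a superlevel set of the continuous function $g$ on the closed set $\{\bU\in\cM:\bZ(\bU)\succeq z_-\bI\}\subseteq\cF$.
\end{proof}

The next lemma says that the safeguarded direction is continuous and feasible, and that it either certifies optimality or gives ascent. The computations for feasibility and ascent are as in \cite[Lemma~3.1]{NLY24}.

\begin{lemma}\label{lem:step}
The map $\bE(\cdot,\cdot)$ is continuous on $\cF\times(0,\infty)$. For each $(\bU,\alpha)$ in this set, $\bE=\bE(\bU,\alpha)$ has the following properties.
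\begin{itemize}
\item[{\rm(a)}] $\bU+\sigma\bE\in\cF$ for all $\sigma\in[0,1]$.
\item[{\rm(b)}] If $\bE=\bm0$, then $g(\bU)=g^*$.
\item[{\rm(c)}] If $\bE\ne\bm0$, then $\langle\nabla g(\bU),\bE\rangle>0$, and some $\sigma\in\{1,\beta,\beta^2,\dots\}$ satisfies
\begin{equation}\label{eq:strict}
g(\bU+\sigma\bE)>g(\bU)+\gamma\sigma\langle\nabla g(\bU),\bE\rangle .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The quantities $\bD=\bD(\bU,\alpha)$, $\bL$, $\theta$ and $\nu$ are continuous in $(\bU,\alpha)$, and hence so is $\bE$.

(a) The point $\bU+\sigma\bE$ lies on the segment between $\bU\in\cM$ and $\bU+\bD\in\cM$, so it belongs to $\cM$. It belongs to $\cN$ because $\nu\theta\ge-\tau$ by \eqref{eq:E}, and therefore
\[
\bL^{-1}\bZ(\bU+\sigma\bE)\bL^{-\top}
=\bI+\sigma\nu\bL^{-1}\cB(\bD)\bL^{-\top}
\succeq(1-\tau)\bI\succ\bO .
\]

(b) Inequality \eqref{eq:proj} with $\bW=\bU+\alpha\nabla g(\bU)$ reads
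\begin{equation}\label{eq:vi}
\langle\alpha\nabla g(\bU)-\bD,\,\bV-\bU-\bD\rangle\le0\qquad(\bV\in\cM).
\end{equation}
If $\bE=\bm0$, then $\bD=\bm0$. Concavity and \eqref{eq:vi} then give $g(\bV)-g(\bU)\le\langle\nabla g(\bU),\bV-\bU\rangle\le0$ for all $\bV\in\cF$.

(c) Taking $\bV=\bU$ in \eqref{eq:vi} gives $\alpha\langle\nabla g(\bU),\bD\rangle\ge\|\bD\|^2>0$, so $\langle\nabla g(\bU),\bE\rangle>0$. This number is the limit of $(g(\bU+\sigma\bE)-g(\bU))/\sigma$ as $\sigma\downarrow0$. Since $\gamma<1$, \eqref{eq:strict} holds for all small $\sigma>0$.
\end{proof}

We can now prove the theorem of Namchaisiri and Yamashita.

\begin{theorem}[{\cite[Theorem~11]{NY24}}]\label{thm:main}
Let $\varepsilon=0$. Then Algorithm~\ref{alg} is well defined, and either it stops at an iterate with $g(\bU^k)=g^*$, or it generates an infinite sequence with
\[
\lim_{k\to\infty}|g(\bU^k)-g^*|=0 .
\]
\end{theorem}

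\begin{proof}
Suppose that $\bU^0,\dots,\bU^k\in\cL$, so that $g(\bU^0)\le r_k\le g(\bU^k)$. The test \eqref{eq:ls} is passed by $\sigma=1$ if $\bE^k=\bm0$, and by the $\sigma$ of Lemma~\ref{lem:step}(c) otherwise. Thus $\sigma_k$ exists, and by (a) and (c) we have $\bU^{k+1}\in\cF$ and $g(\bU^{k+1})\ge r_k\ge g(\bU^0)$. Hence the algorithm is well defined and stays in $\cL$. If it stops, then $\bE(\bU^k,1)=\bm0$, and $g(\bU^k)=g^*$ by (b).

Assume that it does not stop, and let
\[
\ell:=\liminf_{k\to\infty}g(\bU^k)\in[g(\bU^0),g^*].
\]
Since $g(\bU^k)\le g^*$ for all $k$, it suffices to show that $\ell=g^*$. Each $r_k$ equals $g(\bU^l)$ for some $l>k-M$, so
\begin{equation}\label{eq:r}
\liminf_{k\to\infty}r_k\ge\ell .
\end{equation}
Choose an infinite index set $K$ along which $g(\bU^{k+1})\to\ell$. By Lemma~\ref{lem:compact}, we may shrink $K$ so that, along $K$,
\[
(\bU^k,\alpha_k)\to(\bar{\bU},\bar\alpha)\in\cL\times[\alpha_{\min},\alpha_{\max}],
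\quad\text{and hence}\quad
\bE^k\to\bar{\bE}:=\bE(\bar{\bU},\bar\alpha).
\]

Suppose that $\bar{\bE}\ne\bm0$. By (c), some $\bar\sigma\in\{1,\beta,\beta^2,\dots\}$ satisfies \eqref{eq:strict} at $(\bar{\bU},\bar\alpha)$. This inequality is strict and both sides are continuous in $(\bU,\alpha)$, so the same $\bar\sigma$ satisfies it at $(\bU^k,\alpha_k)$ for all large $k\in K$. For these $k$, it also passes the test \eqref{eq:ls}, because $r_k\le g(\bU^k)$. Therefore $\sigma_k\ge\bar\sigma$, and
\[
g(\bU^{k+1})\ge r_k+\gamma\bar\sigma\langle\nabla g(\bU^k),\bE^k\rangle .
\]
Taking lower limits along $K$ and using \eqref{eq:r} and (c), we obtain the contradiction
\[
\ell\ge\ell+\gamma\bar\sigma\langle\nabla g(\bar{\bU}),\bar{\bE}\rangle>\ell .
\]

Thus $\bar{\bE}=\bm0$. It follows that $\bU^{k+1}=\bU^k+\sigma_k\bE^k\to\bar{\bU}$ along $K$, so $\ell=g(\bar{\bU})$. By (b), $g(\bar{\bU})=g^*$.
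\end{proof}

\section{Conclusion}\label{sec:concl}

We derived the convergence theorem of \cite{NY24} from the compactness of a level set, the continuity of the safeguarded direction, and the concavity of the dual objective. The primal problem entered only through the matrix $\widehat{\bX}$ in Lemma~\ref{lem:compact}.

The same proof covers some variants of Algorithm~\ref{alg}. The sets $\cS_h$ may be arbitrary nonempty compact convex sets, so any norms may replace the $\ell_{p_h}$-norms in \eqref{primal}. The values $\alpha_k$ may be chosen in $[\alpha_{\min},\alpha_{\max}]$ by any rule. The memory may even be unbounded: its length was used only for \eqref{eq:r}, which remains true if $M$ is replaced by integers $M_k\ge1$ with $k-M_k\to\infty$.

Like the theorem itself, the argument is qualitative. For a rate of convergence, explicit step-length bounds of the kind developed in \cite{NFKY20,NLY24,NY24} remain the natural starting point.

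\end{document}
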